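# A pathwise proof of the optimality of the self-informative limit in indirect Gaussian sequence space models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 Model and notation

Let $\theta^\circ$ be an unknown square summable real sequence, $\lambda$ a known sequence of non-zero reals, and $n$ a positive integer. The data are

$$Y_j=\lambda_j\theta_j^\circ+\xi_j/\sqrt n,\qquad j\ge1,$$

where the $\xi_j$ are independent standard normal variables. We use the same sequence $\xi$ for all $n$ and $\theta^\circ$, and write $\mathbb P^n_{\theta^\circ}$ and $\mathbb E^n_{\theta^\circ}$ when these parameters matter.

### 1.2 Norms and ellipsoids

The parameter space is $\Theta=\ell^2$, with norm $\|\cdot\|$. For $r>0$ and a positive non-increasing sequence $\mathfrak a$ with $\mathfrak a_1=1$ and limit $0$, set

$$\Theta_{\mathfrak a}(r):=\Big\{\theta\in\Theta:\sum_j\theta_j^2/\mathfrak a_j\le r\Big\}.$$

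Thus $r$ is the squared radius. This is the convention used in the proofs of JOHANNES AND LOIZEAU, the article we revisit, cited below as [JL].

### 1.3 Definitions and assumptions

**DEFINITION 1.1** For $m\ge1$, let

$$\Lambda_m:=\lambda_m^{-2},\qquad v_m:=\frac1n\sum_{j\le m}\Lambda_j,\qquad \mathfrak b_m:=\sum_{j>m}(\theta_j^\circ)^2,$$

$$\Phi_n^m:=\mathfrak b_m\vee v_m,\qquad \Psi_n^m:=\mathfrak a_m\vee v_m.$$

The oracle rate is $\Phi_n^\circ:=\min_m\Phi_n^m$ and the minimax rate is $\Psi_n^\star:=\min_m\Psi_n^m$. As in [JL], the minima are taken to be attained, at $m_n^\circ$ and $m_n^\star$. This is automatic for bounded $\lambda$.

Both rates tend to $0$, because $v_m\to0$ for each fixed $m$. Moreover,

$$\|\theta^\circ\|^2\le r\quad\text{and}\quad\Phi_n^m\le(1\vee r)\Psi_n^m\qquad\text{for }\theta^\circ\in\Theta_{\mathfrak a}(r).\tag{1}$$

**ASSUMPTION 1.1** The sequence $\lambda$ is non-increasing, and $c^{-1}j^{-a}\le\lambda_j\le cj^{-a}$ for all $j$, with constants $c\ge1$ and $a\ge0$.

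Under this assumption, $L\ge1$ denotes any constant such that

$$m\Lambda_m\le L\sum_{j\le m}\Lambda_j\qquad\text{for all }m.\tag{2}$$

One may take $L=(2a+1)c^4$. Two balance conditions also appear in [JL].

**ASSUMPTION 1.2** For some $\kappa^\circ>0$ and all large $n$, $\ \mathfrak b_{m_n^\circ}\wedge v_{m_n^\circ}\ge\kappa^\circ\Phi_n^\circ$.

**ASSUMPTION 1.3** For some $\kappa^\star>0$ and all large $n$, $\ \mathfrak a_{m_n^\star}\wedge v_{m_n^\star}\ge\kappa^\star\Psi_n^\star$.

### 1.4 Main results

Johannes and Loizeau iterate a hierarchical posterior, following BUNKE AND JOHANNES (2005). The limit is a projection estimator $\overline\theta^{\widehat m}$ with a data-driven dimension. Their central result, THEOREM 4.1, is that its risk attains the oracle rate. THEOREMS 4.2 to 4.4 are the contraction and minimax versions.

We deduce all four from one inequality, valid for every admissible dimension $k$ and every realisation of the noise:

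$$\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le\Big(17+\frac2k\sum_{j\le k}\xi_j^2\Big)L\,\Phi_n^k+\frac Wn .$$

Here $W$ is an integrable random variable that depends on neither $n$ nor $\theta^\circ$. The complete proof of THEOREM 4.1 is APPENDIX C.

The idea is that every sum of the terms $Y_j^2-3/n$ ending at $\widehat m$ is non-negative. Such a sum remains non-negative when its terms are multiplied by the increasing weights $\Lambda_j$. These weights turn the contrast into the loss, so there is no need to find out where $\widehat m$ lies.

The proof in [JL] instead confines $\widehat m$ between two auxiliary dimensions, using deviation inequalities for non-central $\chi^2$ variables. It then bounds the risk on the exceptional events, and repeats the construction for ellipsoids. All these steps disappear here. So do ASSUMPTIONS 1.2 and 1.3 and the logarithmic growth conditions in those four theorems. The only distributional fact needed for THEOREM 4.1 is the Laplace transform of $\xi_1^2$.

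Several earlier works are close to ours.

- JOHANNES ET AL. (2015) treat the non-iterated posterior, also through non-central $\chi^2$ bounds.
- CHERNOUSOVA AND GOLUBEV (2014) prove minimax optimality over ellipsoids for the same contrast with penalty constant $2$.
- BELITSER (2017) proves oracle inequalities uniformly over $\ell^2$ for related empirical Bayes procedures. It is therefore not new that balance conditions can be avoided.
- BLANCHARD ET AL. (2018) and JAHN (2022) study discrepancy rules. They use the monotonicity of $\lambda$ to pass from prediction error to estimation error, by way of weak and strong oracle indices. Our bias bound is a standard step of this kind, and Jahn likewise argues pathwise with uniform control of the noise.
- Absorbing the noise into a supremum such as $W$ is classical; see the risk hull of CAVALIER AND GOLUBEV (2006).

What we have not met elsewhere is the summation by parts at $\widehat m$, which removes all intermediate indices.

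We also give short proofs of the two non-adaptive theorems of [JL], THEOREMS 3.1 and 3.2. The lower bound in the latter needs a hypothesis that its printed statement omits. The numbering of the theorems is that of [JL]. Its statements on the hierarchical posterior with finitely many iterations are neither used nor reproved.

## 2 Frequentist inference

### 2.1 Projection estimators

The projection estimator of dimension $m$ is $\overline\theta^m:=(\mathbb 1_{j\le m}Y_j/\lambda_j)_{j\ge1}$. Its loss is

$$\|\overline\theta^m-\theta^\circ\|^2=S_m+\mathfrak b_m,\qquad S_m:=\frac1n\sum_{j\le m}\Lambda_j\xi_j^2.\tag{3}$$

### 2.2 Model selection

Let $G_n:=\max\{m\le n:\Lambda_m\le n\Lambda_1\}$, and put

$$E(m):=\frac{3m}n-\sum_{j\le m}Y_j^2,\qquad\widehat m:=\operatorname*{arg\,min}_{1\le m\le G_n}E(m).$$

The minimiser is almost surely unique, since $E(m)-E(k)$ has a density for $m\ne k$.

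If $m>G_n$, then $m>n$ or $\Lambda_m>n\Lambda_1$. Under ASSUMPTION 1.1 either case gives $v_m>\Lambda_1$. Hence

$$v_m\le\Lambda_1\ \Longrightarrow\ m\le G_n.\tag{4}$$

## 3 Bayesian inference

### 3.1 Oracle optimality

Under the sieve prior of dimension $m$, the first $m$ coordinates are independent standard normal variables and the others vanish. Under its posterior $\mathbb P^n_{\boldsymbol\theta^m|Y}$, the first $m$ coordinates are independent with laws

$$\mathcal N\big((1-\sigma_j)Y_j/\lambda_j,\ \sigma_j\big),\qquad\sigma_j:=(1+n\lambda_j^2)^{-1}.\tag{5}$$

**THEOREM 3.1** For every $\theta^\circ\in\Theta$ and every sequence $c_n\to\infty$,

$$\lim_{n\to\infty}\ \sup_{m\ge1}\ \mathbb E^n_{\theta^\circ}\Big[\mathbb P^n_{\boldsymbol\theta^m|Y}\big(\|\boldsymbol\theta-\theta^\circ\|^2\le c_n^{-1}\Phi_n^\circ\big)\Big]=0,$$

$$\lim_{n\to\infty}\mathbb E^n_{\theta^\circ}\Big[\mathbb P^n_{\boldsymbol\theta^{m_n^\circ}|Y}\big(\|\boldsymbol\theta-\theta^\circ\|^2\le c_n\Phi_n^\circ\big)\Big]=1.$$

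In [JL] the first limit is only claimed to be less than $1$.

### 3.2 Minimax optimality

**THEOREM 3.2** For every sequence $c_n\to\infty$,

$$\lim_{n\to\infty}\ \inf_{\theta^\circ\in\Theta_{\mathfrak a}(r)}\mathbb E^n_{\theta^\circ}\Big[\mathbb P^n_{\boldsymbol\theta^{m_n^\star}|Y}\big(\|\boldsymbol\theta-\theta^\circ\|^2\le c_n\Psi_n^\star\big)\Big]=1.$$

If ASSUMPTION 1.1 or ASSUMPTION 1.3 holds, then also

$$\lim_{n\to\infty}\ \sup_{\mathbb Q}\ \inf_{\theta^\circ\in\Theta_{\mathfrak a}(r)}\mathbb E^n_{\theta^\circ}\Big[\mathbb Q_{\boldsymbol\theta|Y}\big(\|\boldsymbol\theta-\theta^\circ\|^2\le c_n^{-1}\Psi_n^\star\big)\Big]=0,$$

where $\mathbb Q$ ranges over all Markov kernels from the data to $\Theta$, and so over all posteriors.

The lower bound is printed in [JL] with "$<1$" and with neither assumption. In that generality it is false, as APPENDIX B.3 shows.

## 4 Iterative procedure

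### 4.1 The self-informative limit

Put $\sigma_j^{(\eta)}:=(1+\eta n\lambda_j^2)^{-1}$. After $\eta$ iterations, the hierarchical posterior of [JL] is a mixture over $1\le m\le G_n$ of the laws (5), with $\sigma_j^{(\eta)}$ in place of $\sigma_j$. The weights are proportional to $\exp(-\eta nE_\eta(m)/2)$, where

$$E_\eta(m):=\frac{3m}n-\sum_{j\le m}\big(1-\sigma_j^{(\eta)}\big)Y_j^2.$$

As $\eta\to\infty$, we have $\sigma_j^{(\eta)}\to0$ and $E_\eta\to E$, so almost surely the weight of $\widehat m$ tends to $1$. The mixture therefore converges to the point mass at $\overline\theta^{\widehat m}$.

This point mass is the *self-informative Bayes carrier*, and $\overline\theta^{\widehat m}$ is the *self-informative limit*. The expected mass that the carrier gives to a set $A$ equals $\mathbb P^n_{\theta^\circ}(\overline\theta^{\widehat m}\in A)$, and we state contraction in that form.

### 4.2 Optimality of the limit

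Under ASSUMPTION 1.1, the constant

$$C^\circ:=19L+\frac{200}{\Lambda_1}\sum_{m\ge1}\Lambda_me^{-m/(200L)}$$

is finite. It depends on neither $n$ nor $\theta^\circ$.

**THEOREM 4.1** Under ASSUMPTION 1.1, every $\theta^\circ\in\Theta$ satisfies

$$\mathbb E^n_{\theta^\circ}\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le C^\circ\Phi_n^\circ$$

whenever $\Phi_n^\circ\le\Lambda_1$, hence for all large $n$. For the remaining $n$, the bound holds with $C^\circ(1\vee\|\theta^\circ\|^2/\Lambda_1)$ in place of $C^\circ$.

The proof in [JL] gives the bound for large $n$, with a constant depending on $\theta^\circ$. For small $n$ some dependence on $\theta^\circ$ is unavoidable. Indeed, if $n$ is fixed and $\theta^\circ_{G_n+1}\to\infty$, the risk diverges while $\Phi_n^\circ\le\Phi_n^{G_n+1}$ stays bounded.

**THEOREM 4.2** Let ASSUMPTION 1.1 hold, and let $\theta^\circ$ have infinitely many non-zero coordinates, as it does under ASSUMPTION 1.2. Then

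$$\lim_{n\to\infty}\mathbb P^n_{\theta^\circ}\Big(\tfrac12\Phi_n^\circ\le\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le20L\,\Phi_n^\circ\Big)=1.$$

This implies the statement in [JL], whose constants are $1/K^\circ$ and $K^\circ$ with $K^\circ\ge144L$.

**THEOREM 4.3** Under ASSUMPTION 1.1, for every $n$,

$$\sup_{\theta^\circ\in\Theta_{\mathfrak a}(r)}\mathbb E^n_{\theta^\circ}\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le C^\circ(1\vee r/\Lambda_1)(1\vee r)\,\Psi_n^\star.$$

**THEOREM 4.4** Under ASSUMPTION 1.1,

$$\lim_{n\to\infty}\ \inf_{\theta^\circ\in\Theta_{\mathfrak a}(r)}\mathbb P^n_{\theta^\circ}\Big(\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le20L(1\vee r)\Psi_n^\star\Big)=1.$$

This covers both the pointwise assertion of [JL], with a fixed constant $K^\star$, and the uniform one, with a diverging factor. The $K^\star$ in their proof is at least $54L(1\vee r)$. The one in their statement is at least $36L(1\vee r)$ under the normalisation $\Lambda_1\ge1$, which is implicit in their use of $\Lambda_{Dm}\le\Lambda_D\Lambda_m$.

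## A Proof of THEOREM 3.1

Draw $Y$ from $\mathbb P^n_{\theta^\circ}$, then $\boldsymbol\theta$ from $\mathbb P^n_{\boldsymbol\theta^m|Y}$, and let $R_m:=\|\boldsymbol\theta-\theta^\circ\|^2$. Expected posterior probabilities are probabilities under this joint law. By (5),

$$R_m=\mathfrak b_m+\sum_{j\le m}Z_j^2,\qquad Z_j\sim\mathcal N\big(-\sigma_j\theta_j^\circ,\ \sigma_j(2-\sigma_j)\big)\ \text{independent}.$$

### A.1 The lower bound

A normal variable $Z$ with any mean satisfies $\mathbb Ee^{-tZ^2}\le(1+2t\operatorname{Var}Z)^{-1/2}$ for $t>0$. Since $\operatorname{Var}Z_j\ge\sigma_j$ and $e^{-t\mathfrak b_m}\le(1+2t\mathfrak b_m)^{-1/2}$,

$$\mathbb Ee^{-tR_m}\le\Big(1+2t\Big(\mathfrak b_m+\sum_{j\le m}\sigma_j\Big)\Big)^{-1/2}.$$

For $j\le m$ we have $\sigma_j\ge(\Lambda_j/n)/(1+\Phi_n^m)$. The inner bracket is thus at least $\Phi_n^m/(1+\Phi_n^m)\ge\Phi_n^\circ/(1+\Phi_n^\circ)$. Markov's inequality with $t=c_n/\Phi_n^\circ$ gives

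$$\sup_m\mathbb P(R_m\le c_n^{-1}\Phi_n^\circ)\le e\Big(1+\frac{2c_n}{1+\Phi_n^\circ}\Big)^{-1/2}\longrightarrow0.$$

### A.2 The upper bound

Since $\sigma_j\le1\wedge(\Lambda_j/n)$,

$$\mathbb ER_m\le\mathfrak b_m+(2+\|\theta^\circ\|^2)v_m\le(3+\|\theta^\circ\|^2)\Phi_n^m.\tag{6}$$

Take $m=m_n^\circ$ and apply Markov's inequality. ∎

## B Proof of THEOREM 3.2

### B.1 The lower bound

We use the classical reduction to a hyperrectangle. There is a constant $\kappa>0$ such that, for all large $n$, some index $k$ satisfies $\mathfrak a_k\wedge v_k\ge\kappa\Psi_n^\star$. Under ASSUMPTION 1.3, take $k=m_n^\star$. Under ASSUMPTION 1.1, take the largest $k$ with $v_k\le\mathfrak a_k$, for which $\Psi_n^\star\le v_{k+1}\le(1+4^ac^4)v_k$.

Put $s:=(1\wedge r)\kappa\Psi_n^\star$ and $\tau:=\sqrt{s/v_k}\le1$. With $u_1,\dots,u_k$ independent and uniform on $[-1,1]$, let $\theta_j^\circ:=\tau u_j/(\sqrt n\lambda_j)$ for $j\le k$, and $\theta_j^\circ:=0$ otherwise. This parameter lies in $\Theta_{\mathfrak a}(r)$, because $s/\mathfrak a_k\le r$.

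Draw $Y$, then $\boldsymbol\theta$ from $\mathbb Q_{\boldsymbol\theta|Y}$, and set $\tilde u_j:=\sqrt n\lambda_j\boldsymbol\theta_j/\tau$. Then

$$\|\boldsymbol\theta-\theta^\circ\|^2\ge s\sum_{j\le k}w_j(\tilde u_j-u_j)^2,\qquad w_j:=\frac{\Lambda_j}{nv_k},\qquad\sum_{j\le k}w_j=1.$$

Given $Y_j$, the variables $\tilde u_j$ and $u_j$ are independent. The pair $(u_j,\sqrt nY_j)$ has density $\frac12\varphi(x-\tau u)$ on $[-1,1]\times\mathbb R$, where $\varphi$ is the standard normal density. Integrating first in $u$, we get for $\varepsilon>0$

$$\mathbb P(|\tilde u_j-u_j|\le\varepsilon)\le\varepsilon\int\max_{|u|\le1}\varphi(x-u)\,dx=\varepsilon\big(1+\sqrt{2/\pi}\big)\le2\varepsilon.$$

If $\|\boldsymbol\theta-\theta^\circ\|^2\le s\varepsilon^2/2$, the indices with $|\tilde u_j-u_j|\le\varepsilon$ carry weight at least $1/2$. By Markov's inequality this has probability at most $4\varepsilon$, whatever $\mathbb Q$ is. Choose $\varepsilon^2=2/((1\wedge r)\kappa c_n)$, and bound the infimum over $\theta^\circ$ by the average over $u$.

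### B.2 The upper bound

By (1) and (6), $\mathbb ER_{m_n^\star}\le(3+r)(1\vee r)\Psi_n^\star$ throughout the ellipsoid. Markov's inequality concludes the proof. ∎

### B.3 The lower bound needs a hypothesis

Take $\Lambda_j=j!$ and $\mathfrak a_j=1/j!$, and consider $n=m(m!)^2$. Then $\Psi_n^\star\ge\mathfrak a_m\wedge v_{m+1}=1/m!$. On the ellipsoid,

$$\Phi_n^m\le r\mathfrak a_{m+1}\vee v_m\le(2\vee r)\Psi_n^\star/m.$$

By (6), the sieve posterior of dimension $m$ gives the set $\{\|\boldsymbol\theta-\theta^\circ\|^2\le\Psi_n^\star/\sqrt m\}$ an expected mass that tends to $1$, uniformly on the ellipsoid.

## C Proof of THEOREM 4.1

**DEFINITION C.1** Let $\chi_k:=k^{-1}\sum_{j\le k}\xi_j^2$ and

$$W:=\sup_{m\ge1}\Big(5\Big|\sum_{j\le m}\Lambda_j(\xi_j^2-1)\Big|-\sum_{j\le m}\Lambda_j\Big)_+.$$

By this definition, for all $m$ simultaneously,

$$4v_m-W/n\le5S_m\le6v_m+W/n.\tag{7}$$

**LEMMA C.1** Under ASSUMPTION 1.1, $\ \mathbb EW\le200\sum_{m\ge1}\Lambda_me^{-m/(200L)}<\infty$.

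**PROPOSITION C.1** Under ASSUMPTION 1.1, for all $n$, all $\theta^\circ\in\Theta$ and all $1\le k\le G_n$,

$$\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le(17+2\chi_k)L\,\Phi_n^k+W/n.$$

### C.1 Proof of LEMMA C.1

For $|s|\le1/4$ we have $\mathbb Ee^{s(\xi_1^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. Fix $m$ and a sign, and put

$$V:=\sum_{j\le m}\Lambda_j,\qquad Z:=\pm5\sum_{j\le m}\Lambda_j(\xi_j^2-1)-V,\qquad t:=\frac1{100\Lambda_m}.$$

Using $Z_+\le e^{tZ}/t$, then $\sum_{j\le m}\Lambda_j^2\le\Lambda_mV$, and finally (2),

$$\mathbb EZ_+\le t^{-1}e^{50t^2\Lambda_mV-tV}=t^{-1}e^{-tV/2}\le100\Lambda_me^{-m/(200L)}.$$

Sum over $m$ and the two signs. ∎

### C.2 Proof of PROPOSITION C.1

We bound the two terms of (3).

*The stochastic term.* Suppose that $\widehat m>k$. For $k<i\le\widehat m$, the definition of $\widehat m$ gives

$$T_i:=\sum_{j=i}^{\widehat m}\Big(Y_j^2-\frac3n\Big)=E(i-1)-E(\widehat m)\ge0.$$

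Since $\Lambda$ is non-decreasing, summation by parts yields

$$\sum_{j=k+1}^{\widehat m}\Lambda_j\Big(Y_j^2-\frac3n\Big)=\Lambda_{k+1}T_{k+1}+\sum_{i=k+2}^{\widehat m}(\Lambda_i-\Lambda_{i-1})T_i\ge0.$$

As $\Lambda_jY_j^2\le2(\theta_j^\circ)^2+2\Lambda_j\xi_j^2/n$, it follows that

$$3v_{\widehat m}\le3v_k+2\mathfrak b_k+2S_{\widehat m}.$$

This inequality is trivially true when $\widehat m\le k$ as well. Inserting it in (7) gives $5S_{\widehat m}\le6v_k+4\mathfrak b_k+4S_{\widehat m}+W/n$, that is,

$$S_{\widehat m}\le6v_k+4\mathfrak b_k+W/n.\tag{8}$$

*The bias.* Suppose that $\widehat m<k$. Then $E(\widehat m)\le E(k)$ gives $\sum_{j=\widehat m+1}^kY_j^2\le3k/n$. For $j\le k$ we have $(\theta_j^\circ)^2\le2\Lambda_k(Y_j^2+\xi_j^2/n)$. Summing over $\widehat m<j\le k$ and using (2),

$$\mathfrak b_{\widehat m}\le\mathfrak b_k+(6+2\chi_k)\frac{k\Lambda_k}n\le\mathfrak b_k+(6+2\chi_k)Lv_k.\tag{9}$$

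This is trivially true when $\widehat m\ge k$ as well.

Add (8) and (9), and use $\mathfrak b_k\vee v_k=\Phi_n^k$ and $L\ge1$. ∎

### C.3 Conclusion

We have $\mathbb E\chi_k=1$ and $1/n\le\Phi_n^k/\Lambda_1$. Taking expectations in PROPOSITION C.1 and applying LEMMA C.1 therefore gives

$$\mathbb E^n_{\theta^\circ}\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le C^\circ\Phi_n^k\qquad\text{for all }1\le k\le G_n.$$

If $\Phi_n^\circ\le\Lambda_1$, then (4) allows the choice $k=m_n^\circ$. Otherwise take $k=1$, and note that

$$\Phi_n^1\le\|\theta^\circ\|^2\vee\Lambda_1\le(1\vee\|\theta^\circ\|^2/\Lambda_1)\Phi_n^\circ.\qquad∎$$

## D Proof of THEOREM 4.2

We have $\mathfrak b_{m_n^\circ}\le\Phi_n^\circ\to0$. For a finitely supported $\theta^\circ$, this forces $\mathfrak b_{m_n^\circ}=0$ for large $n$, which ASSUMPTION 1.2 excludes. For any other $\theta^\circ$, it forces $m_n^\circ\to\infty$, and hence $n\Phi_n^\circ\ge m_n^\circ\Lambda_1\to\infty$.

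By the law of large numbers and the finiteness of $W$, the event

$$\{\chi_{m_n^\circ}\le5/4,\ \ W/n\le\Phi_n^\circ/2\}$$

then has probability tending to $1$. For large $n$, (4) allows $k=m_n^\circ$ in PROPOSITION C.1, so on this event the loss is at most $20L\Phi_n^\circ$. On the same event, (3) and (7) give

$$\|\overline\theta^{\widehat m}-\theta^\circ\|^2\ge\mathfrak b_{\widehat m}+\frac45v_{\widehat m}-\frac W{5n}\ge\frac45\Phi_n^\circ-\frac1{10}\Phi_n^\circ\ge\frac12\Phi_n^\circ.\qquad∎$$

## E Proof of THEOREM 4.3

By (1), $\|\theta^\circ\|^2\le r$ and $\Phi_n^\circ\le(1\vee r)\Psi_n^\star$ on the ellipsoid. Insert both bounds in THEOREM 4.1. ∎

## F Proof of THEOREM 4.4

Since $0<\mathfrak a_{m_n^\star}\le\Psi_n^\star\to0$, we have $m_n^\star\to\infty$ and $n\Psi_n^\star\ge m_n^\star\Lambda_1\to\infty$. The event

$$\{\chi_{m_n^\star}\le5/4,\ \ W/n\le\Psi_n^\star/2\}$$

therefore has probability tending to $1$, and it does not depend on $\theta^\circ$. For large $n$, (4) allows $k=m_n^\star$ in PROPOSITION C.1. By (1), on this event the loss is at most $20L(1\vee r)\Psi_n^\star$ for every $\theta^\circ\in\Theta_{\mathfrak a}(r)$. ∎

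## References

BELITSER, E. (2017). On coverage and local radial rates of credible sets. *Annals of Statistics*, 45(3):1124–1151. arXiv:1407.5232.

BLANCHARD, G., HOFFMANN, M. and REISS, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electronic Journal of Statistics*, 12:3204–3231.

BUNKE, O. and JOHANNES, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics*, 39(6):483–502.

CAVALIER, L. and GOLUBEV, YU. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Annals of Statistics*, 34:1653–1677.

CHERNOUSOVA, E. and GOLUBEV, YU. (2014). Spectral cut-off regularizations for ill-posed linear models. *Mathematical Methods of Statistics*, 23(2):116–131.

JAHN, T. (2022). A probabilistic oracle inequality and quantification of uncertainty of a modified discrepancy principle for statistical inverse problems. arXiv:2202.12596.

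JOHANNES, J. and LOIZEAU, X. Adaptive Bayesian estimation and self informative limit in indirect Gaussian sequence space models. Manuscript, cited as [JL].

JOHANNES, J., SIMONI, A. and SCHENK, R. (2015). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184.
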